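\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\newcommand{\subheading}[1]{\medskip\noindent{\it #1.}\par\smallskip}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\begin{document}
\title[Velocity of colors]{Velocity of colors in the Motzkin decomposition of tracial free products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Orthogonal replicas express mixed moments of free random variables as sums over Motzkin paths. The heights of these paths, called colors, are recorded by a sequence of orthogonal projections. We ask how the color of $e^{\ii tX}$ is distributed for large $t$. Let $X$ be a self-adjoint polynomial, possibly with matrix coefficients, in finitely many free tracial von Neumann algebras. We prove that the color at time $t$, divided by $|t|$, converges strongly to a bounded positive operator $V$. This operator belongs to the von Neumann algebra of the free product, is given by an explicit formula, and vanishes on the singular spectral subspace of $X$. For a sum of two bounded free variables, $V$ is twice the harmonic mean of the imaginary parts of the subordination functions. For finite-dimensional algebras, the kernel of $V$ is spanned by the eigenvectors of $X$. In particular, every periodic Jacobi matrix on a tree has an asymptotic velocity, and its transport is ballistic on the continuous subspace without any averaging in time.
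\end{abstract}
\maketitle

\section{Introduction}

Mixed moments of free random variables are usually organized by noncrossing partitions. Lenczewski \cite{L1,L2} found another way of organizing them. Each variable $a$ is split into {\it orthogonal replicas} $a(1),a(2),\ldots$ of different {\it colors}, and
\[
\varphi(a_1\cdots a_n)=\sum_{w=j_1\cdots j_n\in\mathcal{M}_n}\Phi(a_1(j_1)\cdots a_n(j_n)).
\]
Here $\mathcal{M}_n$ is the set of words in positive integers with $j_1=j_n=1$ and $|j_k-j_{k+1}|\leq 1$, that is, of Motzkin paths. In \cite{L2} this leads to Motzkin cumulants and to a decomposition of the free additive convolution into {\it Motzkin homogeneous parts} $\mu_1\boxplus_w\mu_2$. The constant paths give the Boolean convolution, so the height of a path measures how far the corresponding term is from the Boolean case.

The Motzkin cumulants of replicas take values in the commutative algebra generated by orthogonal projections $p_1,p_2,\ldots$, one for each color. In \cite{L2} these projections keep track of nesting. When the functionals are positive, they also turn the color into a random variable. Indeed, each unitary $u$ defines a probability distribution
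\[
j\longmapsto\Phi(u^*p_ju).
\]
Up to one unit, it describes the height of the Motzkin paths at the point where $u^*$ meets $u$. It is therefore natural to ask which colors carry the unitaries $u_t=e^{\ii tX}$, whose expectations form the Fourier transform of the distribution of $X$. To our knowledge this has not been asked before, even for a sum of two general free variables.

We answer the question for every self-adjoint $X$ in the algebraic free product of finitely many tracial von Neumann algebras, and we allow matrix coefficients. Let $N=\sum_j(j-1)p_j$. We show in Theorem 5.1 that
\[
\lim_{t\to\pm\infty}\frac{1}{|t|}\,u_{-t}Nu_t\,\xi=V\xi,\qquad \xi\in\Dom N,
\]
where $V$ is bounded and positive and commutes with $X$. No assumption is made on the spectral type of $X$. Although $N$ is not built from the free variables, $V$ belongs to the von Neumann algebra which they generate together with the matrices. It vanishes on the singular subspace of $X$, and
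\[
V=\pi\sum_k\nu_k'(X)E_X(c_k).
\]
Here the finitely many polynomials $c_k$ and spectral densities $\nu'_k$ are read off from $X$, and $E_X$ is the conditional expectation onto the relative commutant of $X$.

For a sum of two bounded free variables, we obtain in Theorem 7.2 that $V=v(X)$, where on the absolutely continuous spectrum
\[
v(\lambda)=\frac{4\,\im\omega_1(\lambda)\,\im\omega_2(\lambda)}{\im\omega_1(\lambda)+\im\omega_2(\lambda)}
\]
and $\omega_1,\omega_2$ are the subordination functions of $\mu_1\boxplus\mu_2$. Thus their imaginary parts determine the rate at which the Motzkin paths rise. We also state this directly in terms of the functionals $\mu_1\boxplus_w\mu_2$.

Where the spectral densities are of class $C^2$, we exclude intermediate rates of growth: the color of a vector of zero velocity stays bounded in probability (Theorem 6.3). For finite-dimensional algebras it follows that $\ker V$ is spanned by the eigenvectors of $X$.

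In the language of mathematical physics, $V$ is an asymptotic velocity. For periodic operators in Euclidean space, its existence is due to Asch and Knauf \cite{AK}. Their proof rests on Floquet theory, which is not available for free products. The adjacency operator of a homogeneous tree is a sum of free symmetric Bernoulli variables. There the problem is radial, and it was studied by Konno \cite{Ko} and Kargin \cite{Ka}. For general periodic operators on trees \cite{ABS}, the strongest result known to us is that of Boutet de Monvel and Sabri \cite{BS}. They prove ballistic growth of time-averaged moments, and they obtain limit distributions in the Euclidean periodic models. See also \cite{AW} for random potentials. Corollary 6.6 removes the time average and gives the limit distribution on every periodic tree. The classical counterpart of our question is the rate of escape of a random walk on a free product, for which we refer to Gilch \cite{Gi}.

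The main difficulty is that the commutator $[N,X]$ does not in general lie in the tracial algebra, so the mean ergodic theorem does not apply to it. We get around this by a second order Leibniz rule for $N$, which converts the time averages of $[N,X]$ into time averages of finitely many polynomials. The one deep external input is the $L^4$-boundedness of the free Hilbert transform, proved by Mei and Ricard \cite{MR}.

In Section 2 we recall the replicas and define $N$. The Leibniz rule is proved in Section 3 and applied to time averages in Section 4. Section 5 contains the limit theorem. Section 6 describes the vectors of zero velocity and gives the application to trees. Section 7 is devoted to the free additive convolution.

\section{Orthogonal replicas and colors}

Throughout, $I$ is a finite set of {\it labels} and $(\mathcal{A}_\alpha,\varphi_\alpha)$, $\alpha\in I$, are von Neumann algebras with faithful normal tracial states. Let $(\mathcal{A},\varphi)$ be their algebraic free product with identified units. We fix $d\geq 1$ and put
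\[
\mathcal{C}=M_d\otimes\mathcal{A},\qquad \mathcal{C}_\alpha=M_d\otimes\mathcal{A}_\alpha .
\]

Let $\mathcal{H}$ be the GNS space of ${\rm tr}_d\otimes\varphi$, with cyclic vector $\Omega$, and let $\Phi(T)=\langle T\Omega,\Omega\rangle$ for $T\in B(\mathcal{H})$. The left action of $\mathcal{C}$ generates a von Neumann algebra $\mathcal{W}$, on which $\Phi$ is a faithful normal trace. This algebra is the commutant of the right action $\xi\mapsto\xi y$ of $\mathcal{C}$. We write $\|x\|_p=\Phi(|x|^p)^{1/p}$ and regard $L^4(\mathcal{W})$ as a subspace of $L^2(\mathcal{W})=\mathcal{H}$.

\subheading{Reduced words}

A {\it reduced word} of length $n\geq0$ with labels $\alpha_1\neq\cdots\neq\alpha_n$ is an element $x=c\otimes a_1\cdots a_n$, where $c\in M_d$, $a_k\in\mathcal{A}_{\alpha_k}$ and $\varphi(a_k)=0$. Reduced words span $\mathcal{C}$. Those with different label sequences are orthogonal in $\mathcal{H}$, and for equal label sequences
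\[
\langle x\Omega,x'\Omega\rangle={\rm tr}_d(c'^*c)\prod_k\varphi(a_k'^*a_k).\tag{2.1}
\]

Let $p_j$ be the projection onto the closed span of the reduced words of length $j-1$, and let $e_m=p_1+\cdots+p_m$. Let $L_\alpha$ and $R_\alpha$ be the projections onto the closed spans of the nonempty reduced words whose first, respectively last, label is $\alpha$. We use the Hilbert space form of the replicas described in \cite[Remark 6.3]{L2}.

\begin{Definition}
Let $1_\alpha(j)=p_j(1-L_\alpha)+p_{j+1}L_\alpha$. The {\it orthogonal replica} of $a\in\mathcal{C}_\alpha$ of color $j$ is $a(j)=a1_\alpha(j)$. The {\it color operator} is the positive self-adjoint operator
\[
N=\sum_{j\geq1}(j-1)p_j .
\]
For $x\in\mathcal{C}$, we define $N(x)\in\mathcal{C}$ by $N(x)\Omega=Nx\Omega$.
\end{Definition}

Clearly, $N(x^*)=N(x)^*$ and $\mathcal{C}\Omega$ is a core for $N$. Since $1_\alpha(j)\leq p_j+p_{j+1}$, only Motzkin words give nonzero moments of replicas. The range of $1_\alpha(j)$ is the closed span of the spaces $\mathcal{C}_\alpha y\Omega$, where $y$ is a reduced word of length $j-1$ which does not begin with label $\alpha$. Hence $1_\alpha(j)$ commutes with $\mathcal{C}_\alpha$. Moreover,
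\[
\sum_j1_\alpha(j)=1,\qquad\sum_j(j-1)1_\alpha(j)=N-L_\alpha .\tag{2.2}
\]

The algebra $\mathcal{W}$ is the free product of the $\mathcal{C}_\alpha$ with amalgamation over $M_d$. Thus the following is a special case of \cite[Theorem 3.5 and Corollary 3.9]{MR}.

\begin{Theorem}\cite{MR}
Each $L_\alpha$ is bounded on $L^4(\mathcal{W})$.
\end{Theorem}

\subheading{Time evolution}

From now on, $X=X^*\in\mathcal{C}$ is fixed. Its distribution is $\mu(S)=\Phi(\chi_S(X))$, where $\chi_S$ is the indicator function of a Borel set $S$. We put
\[
u_t=e^{\ii tX},\qquad\sigma_t(T)=u_{-t}Tu_t,\qquad J=\ii[N,X].
\]
We call $T\in B(\mathcal{H})$ {\it regular} if it preserves $\Dom N$ and $[N,T]$ is bounded. Since $N$ is closed, the regular operators form a Banach algebra with the norm $\|T\|+\|[N,T]\|$.

\begin{Lemma}
The operators $X$, $J$ and $u_t$ are regular. The operator $J$ is self-adjoint and is bounded on $L^4(\mathcal{W})$. On $\Dom N$ we have
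\[
u_{-t}Nu_t=N+\int_0^t\sigma_s(J)\,ds.\tag{2.3}
\]
\end{Lemma}

\begin{proof}
By (2.2), $[N,a]=[L_\alpha,a]$ on $\mathcal{C}\Omega$ for $a\in\mathcal{C}_\alpha$. Also $[N,L_\alpha]=0$. Hence the algebra generated by $\mathcal{C}$ and the $L_\alpha$ consists of regular operators and is invariant under $[N,\cdot\,]$. It contains $X$ and $J$, and by Theorem 2.2 it acts boundedly on $L^4(\mathcal{W})$. The operator $J$ is symmetric on a dense subspace, so it is self-adjoint. The exponential series for $u_t$ converges in the algebra of regular operators. The derivative of $u_{-t}[N,u_t]$ is $\sigma_t(J)$, which gives (2.3).
\end{proof}

\section{Leibniz rule}

We now compute how far $N$ is from being a derivation of $\mathcal{C}$. The answer involves only the projection $p_1$ of the lowest color, which has rank $d^2$.

Let $\Tr$ be the trace on $B(\mathcal{H})$, normalized by $\Tr(p_1)=1$, and let $\|\cdot\|_{\rm HS}$ be the corresponding Hilbert--Schmidt norm. With $E_0={\rm id}\otimes\varphi:\mathcal{W}\to M_d$, we have
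\[
p_1xp_1=E_0(x)p_1,\qquad\Tr(xp_1y)=\Phi(xy),\qquad x,y\in\mathcal{W}.\tag{3.1}
\]

The range of $R_\alpha$ is invariant under $\mathcal{C}_\beta$ for $\beta\neq\alpha$, and $p_1+\sum_\alpha R_\alpha=1$. Therefore
\[
[R_\alpha,a]=\delta_{\alpha,\beta}(ap_1-p_1a),\qquad a\in\mathcal{C}_\beta .
\]
Consequently, for a reduced word with labels $\alpha_1,\ldots,\alpha_n$,
\[
[R_\alpha,a_1\cdots a_n]=\sum_{k:\,\alpha_k=\alpha}\big(a_1\cdots a_k\,p_1\,a_{k+1}\cdots a_n-a_1\cdots a_{k-1}\,p_1\,a_k\cdots a_n\big).\tag{3.2}
\]
This is Voiculescu's liberation derivation \cite{V2}, written as a finite rank commutator in the manner of \cite{JV}. Its connection with the length of words is well known, see \cite{P}. We prove the precise form of this connection that we need.

\begin{Definition}
Let $\mathsf{m}:{\rm span}(\mathcal{W}p_1\mathcal{W})\to\mathcal{W}$ be given by $\mathsf{m}(xp_1y)=xy$, and let
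\[
\Gamma(x,y)=\sum_\alpha\mathsf{m}\big([R_\alpha,x][R_\alpha,y]\big),\qquad x,y\in\mathcal{C}.
\]
\end{Definition}

By (3.1),
\[
\Phi(x\,\mathsf{m}(T))=\Tr(xT),\qquad x\in\mathcal{W}.\tag{3.3}
\]
Since $\Phi$ is faithful, this shows that $\mathsf{m}$ is a well-defined positive $\mathcal{W}$-bimodule map. For $y,y'\in\mathcal{C}$, each matrix entry of $E_0(yxy')$ has the form $\Phi(bx)$ with $b\in\mathcal{C}$. Hence, for any $T,T'\in{\rm span}(\mathcal{C}p_1\mathcal{C})$, there are finitely many $b_l,c_l\in\mathcal{C}$ such that
\[
\mathsf{m}(TxT')=\sum_l\Phi(b_lx)\,c_l,\qquad x\in\mathcal{W}.\tag{3.4}
\]

\begin{Lemma}
For $x,y\in\mathcal{C}$, it holds that $N(xy)=N(x)y+xN(y)+\Gamma(x,y)$.
\end{Lemma}

\begin{proof}
Let $\Delta(x,y)$ be the difference of the two sides. Since $[R_\alpha,\cdot\,]$ is a derivation and $\mathsf{m}$ is a bimodule map,
\[
\Delta(xx',y)=\Delta(x,x'y)+x\Delta(x',y)-\Delta(x,x')y .
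\]
Thus the elements $x$ with $\Delta(x,\cdot\,)=0$ form an algebra, which obviously contains $M_d$. It suffices to treat a centered element $x=a\in\mathcal{A}_\alpha$ and a reduced word $y=a_1\cdots a_n$ with $n\geq1$, since matrix coefficients factor out.

For $b\in\mathcal{A}$ we have $(ap_1-p_1a)bp_1=(\varphi(b)a-\varphi(ab))p_1$, which vanishes if $b$ is orthogonal to $\mathcal{A}_\alpha$. So only the term $k=1$ of (3.2) can contribute to $\Gamma(a,y)$. If $\alpha_1\neq\alpha$, then $\Gamma(a,y)=0$ and $ay$ is reduced, which gives the claim. If $\alpha_1=\alpha$, write $y=a_1y'$. Then $\Gamma(a,y)=-\varphi(aa_1)y'-ay$, while
\[
N(ay)=n\big(aa_1-\varphi(aa_1)\big)y'+(n-1)\varphi(aa_1)y'=n\,ay-\varphi(aa_1)y'
\]
and $N(a)y+aN(y)=(n+1)ay$. Again $\Delta(a,y)=0$.
\end{proof}

\begin{Definition}
Let $K_\alpha=\ii[R_\alpha,X]$, a self-adjoint operator of finite rank. The {\it covariance map} of $X$ is the positive map
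\[
\eta(x)=\sum_\alpha\mathsf{m}(K_\alpha xK_\alpha)=\sum_k\Phi(b_kx)\,c_k,\qquad x\in\mathcal{W}.
\]
In this finite expansion, given by (3.4), we choose the $c_k\in\mathcal{C}$ self-adjoint and linearly independent. The $b_k\in\mathcal{C}$ are then self-adjoint as well, and we define real measures $\nu_k(S)=\Phi(b_k\chi_S(X))$.
\end{Definition}

\begin{Example}
If $d=1$ and $X=\sum_\alpha X_\alpha$, where $X_\alpha=X_\alpha^*\in\mathcal{A}_\alpha$, then
\[
\eta(x)=\sum_\alpha\big(\Phi(x)X_\alpha^2-2\Phi(X_\alpha x)X_\alpha+\Phi(X_\alpha^2x)1\big).
\]
\end{Example}

\section{Abel means}

By (2.3), we have to study the time averages of $J$. It is convenient to begin with the Abel means
\[
A_\eps(T)=\eps\int_0^\infty e^{-\eps s}\sigma_s(T)\,ds,\qquad J_\eps=A_\eps(J),\qquad\eps>0.
\]
All limits in $\eps$ are taken as $\eps\downarrow0$. We have $\|A_\eps(T)\|\leq\|T\|$, and integration by parts gives
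\[
\ii[A_\eps(T),X]=A_\eps(\ii[T,X])=\eps\big(A_\eps(T)-T\big).\tag{4.1}
\]

\begin{Proposition}
We have $J_\eps\Omega=W_\eps\Omega$, where $W_\eps\in\mathcal{W}$ is given by
\begin{align*}
W_\eps&=\ii A_\eps(N(X))+A_\eps\Big(\int_0^\infty e^{-\eps r}u_{-r}\,\eta(u_r)\,dr\Big)\\
&=\ii A_\eps(N(X))+\sum_kg_k^\eps(X)A_\eps(c_k),
\qquad g_k^\eps(\lambda)=\int\frac{\nu_k(d\lambda')}{\eps+\ii(\lambda-\lambda')}.
\end{align*}
\end{Proposition}

\begin{proof}
By definition, $\Gamma(X,X^{n-1})=-\sum_{l+m=n-2}\eta(X^l)X^m$. Lemma 3.2 and induction give
\[
N(X^n)=\sum_{k+m=n-1}X^kN(X)X^m-\sum_{k+l+m=n-2}X^k\eta(X^l)X^m .
\]
We multiply by $(\ii t)^n/n!$, sum over $n$, and apply $u_{-t}$. In view of (2.3) and $N\Omega=0$, the result is
\[
\int_0^t\sigma_s(J)\Omega\,ds=\ii\int_0^t\sigma_s(N(X))\Omega\,ds+\iint_{r,s\geq0,\;r+s\leq t}\sigma_s\big(u_{-r}\eta(u_r)\big)\Omega\,dr\,ds .
\]
Integration against $\eps^2e^{-\eps t}dt$ gives the first formula. The second follows from $\eta(u_r)=\sum_kc_k\int e^{\ii r\lambda'}\nu_k(d\lambda')$.
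\end{proof}

The functions $g_k^\eps$ need not be bounded uniformly in $\eps$. The next lemma shows that, nevertheless, $W_\eps$ cannot concentrate on small spectral sets.

\begin{Lemma}
We have $\sup_\eps\|W_\eps\|_4<\infty$, and for every bounded Borel function $f$,
\[
\|J_\eps f(X)\Omega-f(X)W_\eps\Omega\|\to0 .
\]
\end{Lemma}

\begin{proof}
The first claim follows from Lemma 2.3, since each $u_s$ acts isometrically on $L^4(\mathcal{W})$. For polynomials $f$, the second claim follows from (4.1). In general, the H\"older inequality bounds the displayed norm by $(\|J\|+\|W_\eps\|_4)\|f\|_{L^4(\mu)}$, and polynomials are dense in $L^4(\mu)$.
\end{proof}

The operators $J_\eps$ are not positive, but in the limit they behave as if they were.

\begin{Lemma}
If $\xi\in\mathcal{H}$ and $\langle J_\eps\xi,\xi\rangle\to0$, then $J_\eps\xi\to0$.
\end{Lemma}

\begin{proof}
By (2.3), on $\Dom N$ we have
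\[
B_\eps:=J_\eps+\eps N=\eps^2\int_0^\infty e^{-\eps t}u_{-t}Nu_t\,dt\geq0 .\tag{4.2}
\]
Also $\|[N,u_s]\|\leq|s|\,\|J\|$. Hence $J_\eps$ is regular and $\|[N,J_\eps]\|\leq\|[N,J]\|+2\|J\|^2/\eps$. For $\xi\in\mathcal{C}\Omega$,
\[
B_\eps^2\xi=J_\eps^2\xi+\eps[N,J_\eps]\xi+2\eps J_\eps N\xi+\eps^2N^2\xi,
\]
and so $\limsup\|B_\eps^2\xi\|\leq3\|J\|^2\|\xi\|$. The Cauchy--Schwarz inequality for the form of $B_\eps$, applied to $\xi$ and $B_\eps\xi$, gives $\|B_\eps\xi\|^3\leq\langle B_\eps\xi,\xi\rangle\|B_\eps^2\xi\|$. Therefore
\[
\limsup\|J_\eps\xi\|^3\leq3\|J\|^2\|\xi\|\,\limsup|\langle J_\eps\xi,\xi\rangle| .
\]
Both sides are continuous in $\xi$, since $\|J_\eps\|\leq\|J\|$. So the inequality holds for all $\xi\in\mathcal{H}$.
\end{proof}

\subheading{Singular spectrum}

Fix a Lebesgue null Borel set $S_0$ which carries the singular part of $\mu$. Since $\Phi$ is faithful, $Q=\chi_{S_0}(X)$ is the projection onto the singular subspace of $X$. We need a classical fact from trace class perturbation theory (see \cite{CP}), and we include its short proof.

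\begin{Lemma}
Let $Y$ be a bounded self-adjoint operator with purely singular spectrum. If $T$ is bounded and $[T,Y]$ is of trace class, then its trace is zero.
\end{Lemma}

\begin{proof}
Decompose the space into reducing subspaces on each of which $Y$ is multiplication by $\lambda$ in the $L^2$-space of a finite measure carried by a compact Lebesgue null set. By compressing $T$, we may consider just one of them. Cover the compact set by finitely many disjoint intervals of total length less than $\delta$. Let $q_\delta$ be the projection onto the functions which are constant on each interval. Then $q_\delta\to1$ strongly as $\delta\to0$. Each interval contributes to $[Y,q_\delta]$ a direct summand of rank at most two, whose norm is at most the length of the interval. So the trace norm of $[Y,q_\delta]$ is $O(\delta)$, and $\Tr(q_\delta[T,Y])=\Tr(T[Y,q_\delta])\to0$.
\end{proof}

\begin{Proposition}
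It holds that $\|QW_\eps\|_2\to0$.
\end{Proposition}

\begin{proof}
By (3.3) and (4.1),
\[
\Phi(Qu_{-r}\eta(u_r))=\sum_\alpha\Tr(Q\sigma_r(K_\alpha)K_\alpha),\qquad
\int_0^\infty e^{-\eps r}\sigma_r(K_\alpha)\,dr=A_\eps(R_\alpha)-R_\alpha .
\]
Moreover, $\Phi(QA_\eps(x))=\Phi(Qx)$ for $x\in\mathcal{W}$, and $\Phi(QN(X))$ is real. Thus Proposition 4.1 gives
\[
\re\Phi(QW_\eps)=\sum_\alpha\re\Tr(QA_\eps(R_\alpha)K_\alpha)-\sum_\alpha\re\Tr(QR_\alpha K_\alpha).
\]

We apply Lemma 4.4 on $Q\mathcal{H}$ to both sums. Since $R_\alpha$ is a projection, $R_\alpha K_\alpha+K_\alpha R_\alpha=K_\alpha$. Hence
\[
2\re\Tr(QR_\alpha K_\alpha)=\Tr(QK_\alpha)=\ii\Tr[QR_\alpha Q,X]=0 .
\]
By (4.1), every weak cluster point $T$ of the bounded family $A_\eps(R_\alpha)$ commutes with $X$, and so
\[
\Tr(QTK_\alpha)=\ii\Tr[QTR_\alpha Q,X]=0 .
\]
As $K_\alpha$ has finite rank, it follows that $\Tr(QA_\eps(R_\alpha)K_\alpha)\to0$.

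We have shown that $\re\Phi(QW_\eps)\to0$. By Lemma 4.2, the real numbers $\langle J_\eps Q\Omega,Q\Omega\rangle$ tend to zero. By Lemma 4.3, $J_\eps Q\Omega\to0$. A second use of Lemma 4.2 finishes the proof.
\end{proof}

\section{Velocity}

We can now prove the limit theorem. Let $E_X$ be the trace-preserving conditional expectation of $\mathcal{W}$ onto $\{X\}'\cap\mathcal{W}$. Let $\nu_k'$ be the density of the absolutely continuous part of $\nu_k$, with the convention that $\nu_k'=0$ on $S_0$.

\begin{Theorem}
For every $X=X^*\in\mathcal{C}$, there is a positive operator $V\in\{X\}'\cap\mathcal{W}$ such that
\[
\lim_{t\to\pm\infty}\frac1{|t|}u_{-t}Nu_t\xi=V\xi,\qquad\xi\in\Dom N .
\]
It vanishes on the singular subspace of $X$ and is given by
\[
V=\pi\sum_k\nu_k'(X)E_X(c_k).\tag{5.1}
\]
\end{Theorem}

We call $V$ the {\it velocity} of $X$. The separate terms of (5.1) may be unbounded. The formula means that the two sides agree after multiplication by $\chi_S(X)$, for every $S$ on which all $\nu'_k$ are bounded. It has the form of Fermi's golden rule.

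\begin{proof}
{\it Step 1. Convergence on $\Omega$.} By Fatou's theorem on Cauchy transforms, $g_k^\eps(\lambda)$ has a finite limit $g_k(\lambda)$, with $\re g_k(\lambda)=\pi\nu_k'(\lambda)$, for Lebesgue almost every $\lambda$. We add the exceptional set to $S_0$, which does not change $Q$. The sets
\[
S_n=\{\lambda\notin S_0:|g_k^\eps(\lambda)|\leq n\text{ for all }k\text{ and }\eps\}
\]
increase to $\mathbb{R}\setminus S_0$. The automorphisms $\sigma_s$ of $\mathcal{W}$ preserve the trace. By the mean ergodic theorem, $\|A_\eps(x)-E_X(x)\|_2\to0$ for $x\in\mathcal{W}$. Proposition 4.1 and bounded convergence now give
\[
\chi_{S_n}(X)W_\eps\longrightarrow\chi_{S_n}(X)\Big(\ii E_X(N(X))+\sum_kg_k(X)E_X(c_k)\Big)\tag{5.2}
\]
in the norm $\|\cdot\|_2$. If $S$ is the complement of $S_0\cup S_n$, then
\[
\|\chi_S(X)W_\eps\|_2\leq\mu(S)^{1/4}\|W_\eps\|_4 .
\]
By Lemma 4.2, this tends to zero as $n\to\infty$, uniformly in $\eps$. Together with Proposition 4.5, this shows that $W_\eps\Omega$ converges to a vector $\zeta$ with $Q\zeta=0$.

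{\it Step 2. Convergence on $\mathcal{H}$.} By Lemma 3.2, $Jx\Omega=\ii(N(X)x+\Gamma(X,x))\Omega$ for $x\in\mathcal{C}$. Fix $y\in\mathcal{C}$. Then, by (3.4),
\[
Jxy\Omega-(Jx\Omega)y=\sum_\alpha\mathsf{m}\big(K_\alpha x[R_\alpha,y]\big)\Omega=\sum_l\Phi(b'_lx)\,c'_l\Omega
\]
with finitely many $b'_l,c'_l\in\mathcal{C}$ independent of $x$. By continuity we may take $x=u_s$. Applying $u_{-s}$ and averaging, we obtain
\[
J_\eps y\Omega=(W_\eps\Omega)y+\sum_lh_l^\eps(X)c'_l\Omega,\qquad
h_l^\eps(\lambda)=\Phi\Big(b'_l\,\frac{\eps}{\eps+\ii(\lambda-X)}\Big).
\]
The functions $h_l^\eps$ are uniformly bounded. They converge pointwise to $\Phi(b'_l\chi_{\{\lambda\}}(X))$, which vanishes outside the countable set of atoms of $\mu$. Hence
\[
J_\eps y\Omega\longrightarrow\zeta y+\zeta_y,
\]
where $\zeta_y$ belongs to the closed span $\mathcal{H}_{\rm pp}$ of the eigenvectors of $X$. Since $\|J_\eps\|\leq\|J\|$, the operators $J_\eps$ converge strongly to a bounded self-adjoint operator $V$. It commutes with $X$ by (4.1), and it is positive by (4.2).

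{\it Step 3. Identification of $V$.} We have $[e^{\ii sN},X]=\int_0^se^{\ii rN}Je^{\ii(s-r)N}dr$, so $J$ is the strong limit of $s^{-1}[e^{\ii sN},X]$ as $s\to0$. For an eigenvector $\xi$ of $X$, this gives $\langle J_\eps\xi,\xi\rangle=\langle J\xi,\xi\rangle=0$ (this is the usual virial argument, compare \cite{Si}). By Lemma 4.3, $V\xi=0$.

Thus the range of $V$ is orthogonal to $\mathcal{H}_{\rm pp}$. So is $\zeta y$, because $Q\zeta=0$. Hence $\zeta_y=0$ and $Vy\Omega=\zeta y$ for all $y\in\mathcal{C}$. This means that $V$ commutes with the right action, so $V\in\mathcal{W}$, $V\Omega=\zeta$ and $QV=0$. The right-hand side of (5.2) therefore equals the self-adjoint operator $\chi_{S_n}(X)V$. Taking its self-adjoint part and letting $n\to\infty$, we get (5.1).

{\it Step 4. Removal of the Abel means.} Fix $\xi\in\mathcal{H}$ and consider the functions $h\in L^1(0,\infty)$ for which
\[
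\lim_{t\to\infty}\int_0^\infty h(s)\sigma_{ts}(J)\xi\,ds=\Big(\int_0^\infty h(s)\,ds\Big)V\xi .
\]
They form a closed subspace, since $\|\sigma_s(J)\|=\|J\|$. By Step 2, this subspace contains all decaying exponentials, so it is the whole of $L^1(0,\infty)$. The choice $h=\chi_{[0,1]}$ and (2.3) give the assertion for $t\to+\infty$. Replacing $X$ by $-X$ changes neither $\eta$ nor the right-hand side of (5.1), which gives the same limit for $t\to-\infty$.
\end{proof}

\begin{Corollary}
For every bounded continuous function $g$,
\[
u_{-t}\,g(N/|t|)\,u_t\longrightarrow g(V)\quad\text{strongly as }t\to\pm\infty .
\]
In particular, for every unit vector $\xi$, the probability measures
\[
\sum_{j\geq1}\|p_ju_t\xi\|^2\,\delta_{(j-1)/|t|}
\]
converge weakly to the spectral measure of $V$ in $\xi$. If $\xi\in\mathcal{C}\Omega$, then all their moments converge as well.
\end{Corollary}

\begin{proof}
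Convergence on a core for $V$ implies strong resolvent convergence, which gives the first two claims. For the last one, let $\xi=e_m\xi$ and let $X$ be a sum of reduced words of length at most $r$. Then
\[
\|(1-e_{m+rn})u_t\xi\|\leq\sum_{k>n}\frac{\|tX\|^k}{k!}\leq\exp\big(e\|tX\|-n\big).
\]
So the measures have uniformly exponential tails for $|t|\geq1$.
\end{proof}

\section{Vectors of zero velocity}

The velocity may also vanish on absolutely continuous spectrum. This happens for any $X\in\mathcal{C}_\alpha$, since then $u_t$ changes the color by at most one. We show that, under a smoothness assumption, bounded color is the only way to have zero velocity.

\begin{Definition}
A vector $\xi\in\mathcal{H}$ has {\it tight color} if $\sup_{t\in\mathbb{R}}\|(1-e_m)u_t\xi\|\to0$ as $m\to\infty$.
\end{Definition}

These vectors form a closed subspace, which is contained in $\ker V$ by Corollary 5.2. It is invariant under the right action of each $y\in\mathcal{C}$, because this action commutes with $u_t$ and changes colors by a bounded amount.

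\begin{Lemma}
Let $\psi_m(n)=\min(n,m)+\min(n,m-1)$. For $x\in\mathcal{W}$ and $m\geq1$,
\[
\sum_\alpha\|[R_\alpha,x]e_m\|_{\rm HS}^2=\|\psi_m(N)^{1/2}x\Omega\|^2 .
\]
\end{Lemma}

\begin{proof}
Consider the span of the reduced words with labels $\alpha_1,\ldots,\alpha_n$. For $0\leq k\leq n$, consider the map which inserts $p_1$ after the $k$th letter. By (2.1) and (3.1), it is isometric from $\|\cdot\|_2$ to $\|\cdot\|_{\rm HS}$. The ranges obtained from different label sequences or different $k$ are orthogonal.

In (3.2), this map occurs with the coefficient $\delta_{\alpha,\alpha_k}-\delta_{\alpha,\alpha_{k+1}}$, where undefined terms are zero. The sum of the squares of these coefficients over $\alpha$ is $\chi_{\{k\geq1\}}+\chi_{\{k\leq n-1\}}$. Multiplication by $e_m$ on the right keeps the terms with $n-k\leq m-1$ and kills the others. Summing over $k$, we get $\psi_m(n)$. This proves the formula for $x\in\mathcal{C}$.

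In general, approximate $x$ strongly by a net $(x_\iota)$ in $\mathcal{C}$. The operators $[R_\alpha,x_\iota]e_m$ form a Cauchy net in the Hilbert--Schmidt norm and converge strongly to $[R_\alpha,x]e_m$. So the formula passes to the limit.
\end{proof}

\begin{Theorem}
Suppose that $\mu$ and all $\nu_k$ have densities of class $C^2$ on an open set $U\subset\mathbb{R}$. Then a vector $\xi\in\chi_U(X)\mathcal{H}$ satisfies $V\xi=0$ if and only if it has tight color.
\end{Theorem}

\begin{proof}
Let $C\subset U$ be compact and let $P=\chi_C(X)\chi_{\{0\}}(V)$, a projection in $\{X\}'\cap\mathcal{W}$. By the remarks after Definition 6.1, it suffices to show that $P\Omega$ has tight color.

There are bounded real Borel functions $\gamma_k$, vanishing outside $C$, such that $\Phi(P\chi_S(X)c_k)=\int_S\gamma_k\,d\mu$. Define measures $\kappa_\lambda=\sum_k\gamma_k(\lambda)\nu_k$. Their total variations are uniformly bounded. Since $\eta$ is positive,
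\[
\int_S\kappa_\lambda(S')\,\mu(d\lambda)=\Phi\big(P\chi_S(X)\,\eta(\chi_{S'}(X))\big)\geq0
\]
for all $S,S'$. Letting $S'$ run over the intervals with rational endpoints, we see that $\kappa_\lambda\geq0$ for $\mu$-almost every $\lambda$. On $U$, the measure $\kappa_\lambda$ has the $C^2$ density $\kappa'_\lambda=\sum_k\gamma_k(\lambda)\nu'_k$. By (5.1),
\[
\pi\int_C\kappa_\lambda'(\lambda)\,\mu(d\lambda)=\Phi(PV)=0 .
\]
Thus, for almost every $\lambda\in C$, the nonnegative function $\kappa'_\lambda$ vanishes at $\lambda$, and so does its derivative. By Taylor's formula, there are $c,\delta>0$, independent of $\lambda$, such that
\[
\kappa'_\lambda(\lambda')\leq c(\lambda-\lambda')^2\quad\text{for }|\lambda-\lambda'|\leq\delta.\tag{6.1}
\]

Now $[R_\alpha,u_t]=u_t\int_0^t\sigma_s(K_\alpha)\,ds$, and therefore (3.3) gives
\begin{align*}
\sum_\alpha\|[R_\alpha,u_t]P\|^2_{\rm HS}&=\int_0^t\!\!\int_0^t\Phi\big(Pu_{s'-s}\,\eta(u_{s-s'})\big)\,ds\,ds'\\
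&=\iint\frac{4\sin^2(t(\lambda-\lambda')/2)}{(\lambda-\lambda')^2}\,\kappa_\lambda(d\lambda')\,\mu(d\lambda).
\end{align*}
By (6.1), this is bounded by a constant $B^2$ independent of $t$. We apply Lemma 6.2 and the triangle inequality to
\[
[R_\alpha,u_tP]e_m=[R_\alpha,u_t]Pe_m+u_t[R_\alpha,P]e_m .
\]
Since $\psi_m(N)\geq m(1-e_m)$, we obtain
\[
\sqrt m\,\|(1-e_m)u_tP\Omega\|\leq B+\|\psi_m(N)^{1/2}P\Omega\| .
\]
The right-hand side is $o(\sqrt m)$, because $\psi_m/m\to0$ pointwise and boundedly.
\end{proof}

\subheading{Finite-dimensional algebras}

In this case the smoothness assumption holds outside a finite set. The reason is the algebraicity of Green functions on trees, which goes back to Aomoto \cite{Ao} (see also \cite{ABS}). We give the standard argument in our setting.

\begin{Lemma}
If all $\mathcal{A}_\alpha$ are finite-dimensional and $b\in\mathcal{C}$, then the measure $S\mapsto\Phi(b\chi_S(X))$ has a real-analytic density outside a finite set.
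\end{Lemma}

\begin{proof}
Write $X$ and $b$ as sums of products of exactly $r\geq 2$ elements of $\bigcup_\alpha\mathcal{C}_\alpha$. Form a directed graph with a cycle of length $r$ through a vertex $o$ for each product in $X$, and a path of length $r$ from $o$ to a vertex $o'$ for each product in $b$. Weight the edges by the factors. The adjacency matrix has the form $Z=\sum_\alpha Z_\alpha$ with $Z_\alpha\in M_D\otimes\mathcal{A}_\alpha$. For small $s$, the $(o,o')$ block of $(1-sZ)^{-1}$ is $s^r(1-s^rX)^{-1}b$.

Let $Z_\alpha^{00},Z_\alpha^{01},Z_\alpha^{10},Z_\alpha^{11}$ be the blocks of $Z_\alpha$ acting on $\mathbb{C}^D\otimes(\mathbb{C}1\oplus\ker\varphi_\alpha)$. Compress $Z$ to the words with last label $\alpha$, and let $G_\alpha$ be the corner, on the words of length one, of the inverse of the compressed operator $1-sZ$. The longer words in this subspace form copies of the subspaces with last labels $\beta\neq\alpha$, tensored with $\ker\varphi_\alpha$. Hence the Schur complement formula gives
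\[
({\rm id}\otimes\varphi)\big((1-sZ)^{-1}\big)=\Big(1-\sum_\alpha Y_\alpha\Big)^{-1},
\]
where
\[
Y_\alpha=sZ_\alpha^{00}+s^2Z_\alpha^{01}G_\alpha Z_\alpha^{10},\qquad
G_\alpha=\Big(1-sZ_\alpha^{11}-\sum_{\beta\neq\alpha}Y_\beta\otimes1\Big)^{-1}.
\]
This is a finite system of rational equations for the entries of the $Y_\alpha$, and its Jacobian matrix at $s=0$ is the identity. Its analytic solution is therefore algebraic.

It follows that the Cauchy transform of our measure is algebraic. So it continues analytically, from each half-plane, across all but finitely many real points. The claim follows by Stieltjes inversion.
\end{proof}

\begin{Corollary}
If all $\mathcal{A}_\alpha$ are finite-dimensional, then $\ker V=\mathcal{H}_{\rm pp}$.
\end{Corollary}

\begin{proof}
We know that $\mathcal{H}_{\rm pp}\subset\ker V$. By Lemma 6.4, Theorem 6.3 applies to a set $U$ with finite complement. A vector $\xi\in\ker V\ominus\mathcal{H}_{\rm pp}$ belongs to $\chi_U(X)\mathcal{H}$, so it has tight color and an absolutely continuous spectral measure. By the Riemann--Lebesgue lemma, $u_t\xi\to0$ weakly. Since $e_m$ has finite rank, $\|e_mu_t\xi\|\to0$ for each $m$. Tightness then forces $\xi=0$.
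\end{proof}

A {\it periodic Jacobi matrix on a tree} \cite{ABS} is the lift of a Jacobi matrix on a finite connected graph $\mathcal{G}$, with real edge weights and a real potential, to the universal cover $\mathcal{T}$ of $\mathcal{G}$.

\begin{Corollary}
Let $H$ be a periodic Jacobi matrix on $\mathcal{T}$ and let $N_o$ be the operator of multiplication by the distance from a fixed vertex $o$. There is a bounded positive operator $V_H$ on $\ell^2(\mathcal{T})$ such that
\[
\lim_{t\to\pm\infty}\frac1{|t|}e^{-\ii tH}N_oe^{\ii tH}\xi=V_H\xi,\qquad\xi\in\Dom N_o .
\]
Its kernel is the closed span of the eigenvectors of $H$. For a finitely supported unit vector $\xi$, the distribution of $N_o/|t|$ under $|e^{\ii tH}\xi|^2$ converges weakly and with all moments.
\end{Corollary}

\begin{proof}
We use a known realization of $H$ in a free product (compare \cite{GK}). After passing to a double cover, we may assume that $\mathcal{G}$ has no loops. Let its vertices be $1,\ldots,d$, with $o$ lying over $1$, and let $I$ be its set of edges. Let $\mathcal{A}_\alpha$ be the group algebra of $\mathbb{Z}_2=\{1,s_\alpha\}$ with its canonical trace. If $h_\alpha$ are the weights and $h_k$ is the potential, put
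\[
X=\sum_kh_kE_{kk}\otimes1+\sum_{\alpha=\{k,l\}}h_\alpha(E_{kl}+E_{lk})\otimes s_\alpha,
\]
where $E_{kl}$ are the matrix units.

A vertex of $\mathcal{T}$ is a path in $\mathcal{G}$ from $1$ to some $k$, with edges $\alpha_1\neq\cdots\neq\alpha_n$. Assign to it the vector $\sqrt d\,(E_{k1}\otimes s_{\alpha_n}\cdots s_{\alpha_1})\Omega$. This embeds $\ell^2(\mathcal{T})$ in $\mathcal{H}$ as a subspace which reduces $X$ and $N$, and on which they act as $H$ and $N_o$. It remains to apply Theorem 5.1 and Corollaries 5.2 and 6.5.
\end{proof}

\begin{Remark}
A free group of finite rank embeds in a free product of copies of $\mathbb{Z}_2$ by $g_k\mapsto s_ks'_k$, and this doubles the word length. So Corollary 6.6 also holds for all self-adjoint convolution operators of finite range on such a group, with matrix coefficients. For general algebras, we do not know whether Theorem 6.3 remains true without the smoothness assumption.
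\end{Remark}

\section{Convolutions}

We return to the free additive convolution. Let $d=1$ and $X=\sum_\alpha X_\alpha$, where $X_\alpha=X_\alpha^*\in\mathcal{A}_\alpha$ has distribution $\mu_\alpha$. Thus $\mu$ is the free convolution of arbitrary compactly supported probability measures $\mu_\alpha$. Write $\mu=\rho\,d\lambda+\mu_{\rm s}$ for its Lebesgue decomposition and $\rho_\eps$ for its Poisson integral.

Let $G(z)=\Phi((z-X)^{-1})$ and $F=1/G$. By the subordination theorem \cite{V1,Bi} and the additivity of the R-transform, there are analytic maps $\omega_\alpha$ of the upper half-plane into itself such that
\[
\varphi\big((\omega_\alpha(z)-X_\alpha)^{-1}\big)=G(z),\qquad\sum_\alpha\big(\omega_\alpha(z)-F(z)\big)=z-F(z).\tag{7.1}
\]
We put
\[
\theta_\alpha(z)=1-\frac{\im\omega_\alpha(z)}{\im F(z)},\qquad\text{so that}\qquad\sum_\alpha\theta_\alpha(z)=1-\frac{\im z}{\im F(z)}.\tag{7.2}
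\]

The next lemma computes the color distribution of the resolvent. It uses the expansion of the resolvent in reduced words due to Haagerup \cite{H} and Lehner \cite{Leh}.

\begin{Lemma}
For $z=\lambda+\ii\eps$ and $0<q\leq1$, we have $0\leq\theta_\alpha<1$ and
\[
\frac\eps\pi\|q^{N/2}(z-X)^{-1}\Omega\|^2=\rho_\eps(\lambda)\Big(1+\frac{1-q}{\eps}\,\im F\sum_\alpha\frac{\theta_\alpha(1-\theta_\alpha)}{1-(1-q)\theta_\alpha}\Big)^{-1},
\]
where $F$ and $\theta_\alpha$ are evaluated at $z$.
\end{Lemma}

\begin{proof}
By (7.1), the elements $y_\alpha=F(\omega_\alpha-X_\alpha)^{-1}-1$ are centered, and
\[
\|y_\alpha\|_2^2=\frac{\im F}{\im\omega_\alpha}-1=\frac{\theta_\alpha}{1-\theta_\alpha}.
\]
In particular, $0\leq\theta_\alpha<1$. For numbers $t_\alpha\geq0$ with sum less than one, grouping equal neighboring labels gives
\[
\sum_{n\geq0}\;\sum_{\alpha_1\neq\cdots\neq\alpha_n}\prod_{k=1}^n\frac{t_{\alpha_k}}{1-t_{\alpha_k}}=\Big(1-\sum_\alpha t_\alpha\Big)^{-1}.\tag{7.3}
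\]
Taking $t_\alpha=\theta_\alpha$, we see that the orthogonal series
\[
\xi=\sum_{n\geq0}\;\sum_{\alpha_1\neq\cdots\neq\alpha_n}y_{\alpha_1}\cdots y_{\alpha_n}\Omega
\]
converges. It satisfies $\xi=(1+y_\alpha)(1-L_\alpha)\xi$, that is, $(\omega_\alpha-F-X_\alpha)\xi=-FL_\alpha\xi$. We sum over $\alpha$, using (7.1) and $\sum_\alpha L_\alpha\xi=\xi-\Omega$. This gives $(z-X)\xi=F\Omega$.

Now (7.3), with $t_\alpha=q\theta_\alpha/(1-(1-q)\theta_\alpha)$, yields
\[
\|q^{N/2}(z-X)^{-1}\Omega\|^2=|F|^{-2}\Big(1-\sum_\alpha t_\alpha\Big)^{-1}.
\]
It remains to use (7.2) and the identities
\[
\theta_\alpha-t_\alpha=\frac{(1-q)\theta_\alpha(1-\theta_\alpha)}{1-(1-q)\theta_\alpha},\qquad\rho_\eps(\lambda)=\frac{\im F}{\pi|F|^2}.\qedhere
\]
\end{proof}

At almost every $\lambda$ with $\rho(\lambda)>0$, the functions $F$ and $\omega_\alpha$ have finite boundary values and $\im F(\lambda)>0$. By (7.2), the numbers $\theta_\alpha(\lambda)$ then form a probability vector. At such points outside $S_0$, we define
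\[
v(\lambda)=2\,\im F(\lambda)\Big(1-\sum_\alpha\theta_\alpha(\lambda)^2\Big),
\]
and we put $v=0$ elsewhere.

\begin{Theorem}
The velocity of $X=\sum_\alpha X_\alpha$ is $V=v(X)$. If at least two of the $\mu_\alpha$ are not point masses, then $v>0$ almost everywhere on $\{\rho>0\}$. If $I=\{1,2\}$, then almost everywhere on this set
\[
v=\frac{4\,\im\omega_1\,\im\omega_2}{\im\omega_1+\im\omega_2}.
\]
\end{Theorem}

\begin{proof}
Let $f\geq0$ be a bounded Lipschitz function, let $h>0$, and put $q=e^{-2h\eps}$. We compute in two ways the limit of
\[
\Lambda_\eps=\frac\eps\pi\int f(\lambda)\,\big\langle q^N(z-X)^{-1}\Omega,(z-X)^{-1}\Omega\big\rangle\,d\lambda,\qquad z=\lambda+\ii\eps .
\]

The norm of $(f(\lambda)-f(X))(z-X)^{-1}$ is $O((1+|\lambda|)^{-1})$, uniformly in $\eps$, and $\int\|(z-X)^{-1}\Omega\|^2d\lambda=\pi/\eps$. So we may replace $f(\lambda)\Omega$ by $f(X)\Omega$ in the first argument, with an error $O(\sqrt\eps)$. Since $(z-X)^{-1}=-\ii\int_0^\infty e^{\ii tz}u_{-t}\,dt$, the Plancherel theorem gives
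\[
\Lambda_\eps=\int_0^\infty e^{-s}\,\Phi\big(u_te^{-hsN/t}u_{-t}f(X)\big)\Big|_{t=s/(2\eps)}\,ds+O(\sqrt\eps).
\]
By Corollary 5.2, $\Lambda_\eps\to\Phi((1+hV)^{-1}f(X))$.

On the other hand, the factor following $\rho_\eps$ in Lemma 7.1 lies in $[0,1]$. It tends to $(1+hv)^{-1}$ almost everywhere on $\{\rho>0\}$. The Poisson integral of $\rho$ tends to $\rho$ in $L^1$, and that of $\mu_{\rm s}$ tends weakly to $\mu_{\rm s}$. Therefore
\[
0\leq\Phi\big((1+hV)^{-1}f(X)\big)-\int\frac{f\rho}{1+hv}\,d\lambda\leq\int f\,d\mu_{\rm s}.
\]
It follows that
\[
\Phi\big((1+hV)^{-1}\chi_S(X)\big)=\int_S\frac{d\mu}{1+hv}
\]
for all $S$ disjoint from $S_0$. The same identity holds for $S\subset S_0$, since $VQ=0$. By the uniqueness of Stieltjes transforms, the commuting pair $(X,V)$ has the same joint distribution as $(X,v(X))$. As $\Phi$ is faithful, $V=v(X)$.

Next, suppose that $\theta_\alpha(\lambda)=0$ at a point where $\im F(\lambda)>0$. Then $\omega_\alpha(\lambda)$ lies in the upper half-plane. By continuity, the formula for $\|y_\alpha\|_2$ shows that $(\omega_\alpha(\lambda)-X_\alpha)^{-1}$ is a scalar, so $\mu_\alpha$ is a point mass. Under our assumption, at least two of the $\theta_\alpha(\lambda)$ are therefore positive, and $v(\lambda)>0$.

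Finally, for two labels we have $\im F=\im\omega_1+\im\omega_2$ on the boundary, and $1-\theta_1^2-\theta_2^2=2\theta_1\theta_2$. This gives the last formula.
\end{proof}

\begin{Remark}
If two of the $\mu_\alpha$ are not point masses, then $\mu$ has no singular continuous part, by a theorem of Belinschi \cite{Be}. So $\ker V=\mathcal{H}_{\rm pp}$ in this case too. Let us also compare the two formulas for $V$. Applying the conditional expectation onto the algebra of $X$ to (5.1) and using Example 3.4, we obtain, almost everywhere on $\{\rho>0\}$,
\[
v(\lambda)=2\pi\rho(\lambda)\sum_\alpha{\rm Var}(X_\alpha\,|\,X=\lambda).
\]
\end{Remark}

\begin{Example}
If there are $n\geq2$ summands with the same distribution, then $\theta_\alpha=1/n$ on the boundary and $v=2(1-1/n)\im F$. For symmetric Bernoulli variables this gives $v(\lambda)=\sqrt{4(n-1)-\lambda^2}$, the familiar group velocity on the $n$-regular tree.

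If $\mu_1$ is any compactly supported probability measure and $\mu_2$ is the centered semicircle law of variance $s$, then $\omega_1(z)=z-sG(z)$, and
\[
v(\lambda)=4\pi s\,\rho(\lambda)\big(1-s|G(\lambda)|^2\big).
\]

With matrix coefficients, $V$ need not be a function of $X$. If $Y$ is a sum of two free symmetric Bernoulli variables, the blocks of ${\rm diag}(Y,2Y)$ have the velocities $\sqrt{4-\lambda^2}$ and $\sqrt{16-\lambda^2}$ at the same spectral value $\lambda\in(-2,2)$.
\end{Example}

Finally, we translate the result back into the language of Motzkin paths. Let $I=\{1,2\}$ and $X(j)=X_1(j)+X_2(j)$. For $w=j_1\cdots j_n\in\mathcal{M}_n$, the $n$th moment of the Motzkin homogeneous part $\mu_1\boxplus_w\mu_2$ of \cite[Definition 11.3]{L2} is
\[
M(w)=\Phi(X(j_1)\cdots X(j_n)).
\]
We mark $r$ letters of $w$ and test their heights on the scale $t$.

\begin{Corollary}
Let $s_0,\ldots,s_r$ be real numbers with sum zero, and let $g_1,\ldots,g_r$ be bounded uniformly continuous functions on $[0,\infty)$. For $n_0,\ldots,n_r\geq0$, put $n=r+n_0+\cdots+n_r$ and $m_k=k+n_0+\cdots+n_{k-1}$. Then
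\begin{multline*}
\lim_{t\to\infty}\sum_{n_0,\ldots,n_r\geq0}\;\prod_{k=0}^r\frac{(\ii ts_k)^{n_k}}{n_k!}\sum_{w\in\mathcal{M}_n}M(w)\prod_{k=1}^rg_k\Big(\frac{j_{m_k}}t\Big)\\
=\int\lambda^r\prod_{k=1}^rg_k\big(|s_0+\cdots+s_{k-1}|\,v(\lambda)\big)\,(\mu_1\boxplus\mu_2)(d\lambda).
\end{multline*}
\end{Corollary}

\begin{proof}
By (2.2),
\[
Y_k:=\sum_jg_k(j/t)X(j)=\sum_\alpha X_\alpha\,g_k\big((N+1-L_\alpha)/t\big).
\]
Uniform continuity gives $\|Y_k-Xg_k(N/t)\|\to0$. With $T_k=s_k+\cdots+s_r$, the series equals
\[
\Phi(u_{ts_0}Y_1u_{ts_1}\cdots Y_ru_{ts_r})=\Phi\big(\sigma_{tT_1}(Y_1)\cdots\sigma_{tT_r}(Y_r)\big).
\]
By Corollary 5.2 and Theorem 7.2, the uniformly bounded operators $\sigma_{tT_k}(Y_k)$ converge strongly to $Xg_k(|T_k|v(X))$. This is also clear when $T_k=0$. Since $|T_k|=|s_0+\cdots+s_{k-1}|$, the assertion follows.
\end{proof}

In this sense, on the scale $t$, the heights of all marked letters are governed by a single parameter $\lambda$, distributed according to $\mu_1\boxplus\mu_2$. Each height is $v(\lambda)$ times the absolute value of the time elapsed up to that letter.

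\end{document}
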